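# Exactness of the Variational Master Field for Large-N Unitary Matrix Hamiltonians – Free Random Variables and the Vacuum of Lattice Gauge Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engelhardt and Levit proposed to approximate a large-$N$ matrix model by changing variables in its path integral and treating the new variables as free. They used linear changes and left open what nonlinear ones could achieve. It is proved here that with nonlinear changes the method is exact for the ground state of $D\ge2$ unitary matrices, with the Laplacian as kinetic term and any potential depending continuously on their normalized traces. This includes $U(N)$ Hamiltonian lattice gauge theory in two or more space dimensions, at every 't Hooft coupling. The changes of variables are independent of $N$ and have unit Jacobian. The infimum of the variational energies is the planar vacuum energy, and every large-$N$ limit of the equal-time vacuum field is approximated by trial fields. The result concerns zero temperature, continuous time and fixed lattice spacing. It gives no bound on the complexity of the transformations needed.

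## I. Introduction

At a large number of colours, gauge theory is expected to be governed by a single non-fluctuating configuration, the master field, Ref. [1]. For one matrix it can be found explicitly, Ref. [2]. For several matrices one has the collective Hamiltonian of Jevicki and Sakita, Ref. [3], and the coherent states of Yaffe, Ref. [4]. The collective potential was identified in Ref. [5] with the free Fisher information of Voiculescu, Ref. [6]. These large-$N$ derivations are formal. For recent numerical work on planar ground states, cf. Ref. [7].

Engelhardt and Levit, Ref. [8], suggested building the master field from free random variables. One changes variables in the path integral, takes a trial measure in which the new variables are free, and applies Jensen's inequality. All trial correlators then follow from the rules of freeness. Linear changes of variables worked well in most of their examples, but could not capture the equal-time correlations produced by a Yang–Mills interaction. They expected nonlinear changes to help, and had no estimate of the error. Formal power series changes of variables were later studied in Ref. [9].

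It is not evident that nonlinear changes can close the gap, since the transformation must be chosen before $N$ tends to infinity. Master fields are known to be nonlinear images of free variables for nearly Gaussian actions and for classes of convex ones, Ref. [10]. Unitary integrals and Euclidean lattice gauge theories are under control when the interaction is small, Ref. [11]. Matrix diffusions with regular drifts give large deviation lower bounds, Ref. [12], and free stochastic control describes the large-$N$ limit under convexity assumptions, Ref. [13].

This paper shows that for ground states of unitary matrix Hamiltonians there is no gap, without any assumption of convexity or smallness. The class includes the Kogut–Susskind Hamiltonian, Ref. [14]. The proof also identifies the planar energy with the minimum of the collective Hamiltonian over those laws which can be approximated by matrices.

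The obstacle is regularity. The drift which keeps a vacuum field stationary is only known to be square integrable, and a polynomial approximation to it may drive the system far away. The remedy is to choose the polynomial anew at each step, in such a way that the free Fisher information does not grow to first order. The closest earlier work on this point is that of Dabrowski, Ref. [15], on stationary free diffusions with rough drift and on the differentiability of conjugate variables along free Brownian motion. The passage from one step to a finite time is an argument familiar from viability theory, Ref. [16].

Section II sets up the method, states the theorem and proves it. Section III treats Wilson loops and the gauge theory in infinite volume, and shows that nonlinear transformations gain energy where freeness of the original links gains none. Two appendices contain the free calculus used.

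## II. Variational Method for Unitary Matrix Models

### A. The Models

Let $D\ge2$ and $\mathrm{tr}=N^{-1}\mathrm{Tr}$. The *law* of $U=(U_1,\dots,U_D)\in U(N)^D$ is the function $\mu_U(w)=\mathrm{tr}\,w(U)$ on reduced words $w$ in the $U_j^{\pm1}$. Let $\mathcal K$ be the closure, under pointwise convergence, of the set of these laws for all $N$. It is compact in the metric

$$\mathrm{dist}(\mu,\nu)=\sum_{w\ne1}b_w|\mu(w)-\nu(w)|,\qquad b_w>0,\quad \sum_{w\ne1} b_w|w|^2\le1,$$

where $|w|$ is the length of $w$.

Each $\mu\in\mathcal K$ is the law of $D$ unitaries generating a von Neumann algebra $M$ with a faithful normal tracial state $\tau$. It is also the limit of a sequence containing one matrix tuple of each size $N$: take direct sums and pad with identity matrices. For $D$-tuples write $\langle p,q\rangle=\sum_j\tau(p_j^*q_j)$ and $\|p\|^2=\langle p,p\rangle$, with $\tau=\mathrm{tr}$ for matrices. A *polynomial* is a finite linear combination of words.

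Choose a basis $h_a$ of the hermitian matrices with $\mathrm{Tr}\,h_ah_b=\delta_{ab}/N$. Then

$$\sum_a h_aXh_a=\mathrm{tr}(X)\,1,\qquad \sum_a h_a\,\mathrm{tr}(h_aX)=N^{-2}X. \tag{1}$$

Let $\nabla_{ja}$ be the derivative along $U_j\mapsto U_je^{ish_a}$ and $\Delta=\sum_{j,a}\nabla_{ja}^2$. The models considered are

$$H_N=-\tfrac12\Delta+N^2V(\mu_U)\quad\text{on }L^2(U(N)^D), \tag{2}$$

with normalized Haar measure and an arbitrary continuous $V:\mathcal K\to\mathbb R$. The lowest eigenvalue is denoted by $N^2e_N$. The ground state is unique and positive.

### B. Variable Transformations and the Variational Principle

Let $G(t)=(G_1(t),\dots,G_D(t))$ be Brownian motion on $U(N)^D$, started at the identity, with generator $\Delta/2$. The following standard fact will be used, Ref. [17].

*Asymptotic freeness.* Take finitely many independent matrices, each Haar distributed or distributed as $G_1(t)$ for some $t$, together with a deterministic unitary tuple whose law converges. Their joint law converges in probability. In the limit the random matrices are free from one another and from the deterministic tuple.

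The limit of $G(t)$ is denoted by the same symbol. Its moments are continuous in $t$.

A *step* is a pair $(t,v)$, where $t>0$ and $v$ is a $D$-tuple of self-adjoint polynomials. A *trial field* $\sigma$ is a finite sequence of steps $(t_l,v^l)$, $1\le l\le L$, and its length is $\beta(\sigma)=\sum_l t_l$. It defines a change of variables for the matrices on $L+1$ time slices:

$$U_j^{(0)}=B_j^{(0)},\qquad U_j^{(l)}=B_j^{(l)}\,U_j^{(l-1)}\exp\!\big[it_l\,v_j^l(U^{(l-1)})\big]. \tag{3}$$

This map is triangular in time, explicitly invertible, and preserves Haar measure. Thus the Jacobian, which was the practical obstacle to nonlinear transformations in Ref. [8], equals one.

The trial measure makes all the $B_j^{(l)}$ independent, with $B^{(0)}$ Haar distributed and $B^{(l)}=G^{(l)}(t_l)$ for independent Brownian motions $G^{(l)}$. It constrains only eigenvalues, so it is a free matrix model in the sense of Ref. [8]. Between slices, $U(t)$ is defined by (3) with $t_l$ replaced by the time elapsed since the last slice, also in $G^{(l)}$.

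The process $U(t)$ is Brownian motion with the piecewise constant drift $v(t)=v^l(U^{(l-1)})$. Girsanov's formula and Jensen's inequality give

$$-\frac1{N^2}\ln\langle1,e^{-\beta H_N}1\rangle\le F_N(\sigma):=\mathbb E\int_0^\beta\Big[\tfrac12\|v(t)\|^2+V(\mu_{U(t)})\Big]dt. \tag{4}$$

This is the inequality $F\le F_0+\langle S-S_0\rangle_{S_0}$ for the path integral with open ends.

At $N=\infty$, a step sends the law $\mu$ of $U$ to

$$\mu_{v,t}=\text{the law of }\big(G_j(t)\,U_j\,e^{itv_j(U)}\big)_{j\le D}, \tag{5}$$

where the $G_j(t)$ are free from one another and from $U$. By asymptotic freeness, $\mu_{v,t}\in\mathcal K$. Its moments are computed by expanding the exponentials and applying the rules of freeness. The series converge uniformly for bounded $t$, so $(\mu,t)\mapsto\mu_{v,t}$ is continuous for fixed $v$.

Iterating (5) from an initial law $\nu$ gives a path $\nu^\sigma(t)$ in $\mathcal K$ and a kinetic cost

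$$C(\nu,\sigma)=\tfrac12\sum_l t_l\|v^l\|^2,$$

where each norm is taken in the law at the start of its step. For fixed $\sigma$ both depend continuously on $\nu$, the path uniformly in $t$. Let $\gamma$ be the law of $D$ free Haar unitaries. By asymptotic freeness, $\mu_{U(t)}\to\gamma^\sigma(t)$ in probability for each $t$, and

$$\lim_{N\to\infty}F_N(\sigma)=F(\sigma):=C(\gamma,\sigma)+\int_0^\beta V(\gamma^\sigma(t))\,dt. \tag{6}$$

Write $F_\beta$ for the infimum of $F(\sigma)$ over trial fields of length $\beta$.

### C. The Collective Hamiltonian and the Main Result

Define derivations on polynomials by

$$\partial_kU_j=i\delta_{jk}\,U_j\otimes1,\qquad \partial_kU_j^*=-i\delta_{jk}\,1\otimes U_j^*,$$

using $p\cdot(a\otimes b)\cdot q=pa\otimes bq$ in the Leibniz rule. With the notation $(a\otimes b)\#h=ahb$ one has $\nabla_{ka}p=\partial_kp\,\#h_a$. For a tuple of polynomials put

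$$\mathrm{div}_\mu\,p=\sum_j(\tau\otimes\tau)(\partial_jp_j).$$

This is real when the $p_j$ are self-adjoint. For matrices it equals $\sum_{j,a}\mathrm{tr}(h_a\nabla_{ja}p_j)$, by (1). The free Fisher information and the collective Hamiltonian are

$$\Phi(\mu)=\sup_{p=p^*}\big[2\,\mathrm{div}_\mu\,p-\|p\|^2\big],\qquad \mathcal H(\mu)=\tfrac18\Phi(\mu)+V(\mu). \tag{7}$$

If $\Phi(\mu)<\infty$, the Riesz theorem gives a unique self-adjoint $\xi\in L^2(M)^D$, the *conjugate variable*, with

$$\mathrm{div}_\mu\,p=\langle\xi,p\rangle\ \text{ for all }p,\qquad \Phi(\mu)=\|\xi\|^2. \tag{8}$$

The function $\Phi$ is lower semicontinuous and $\Phi(\gamma)=0$. Hence $\mathcal H$ has a finite minimum $e$ on $\mathcal K$, attained on a compact set $\mathcal K_0$.

**Theorem.** *Let $D\ge2$ and let $V$ be continuous on $\mathcal K$.*

*(a) The variational method is exact:*

$$\inf_\sigma\frac{F(\sigma)}{\beta(\sigma)}=\lim_{\beta\to\infty}\frac{F_\beta}{\beta}=\lim_{N\to\infty}e_N=e. \tag{9}$$

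*(b) If $V(\mu)=\mathrm{Re}\sum_wc_w\mu(w)$ is a finite sum and $\Lambda=\sum_w|c_w|\,|w|^2$, then for $\beta\ge1$*

$$0\le\frac{F_\beta}{\beta}-e\le\frac{\pi^2D+5\Lambda}{2\sqrt\beta}. \tag{10}$$

*(c) In the ground state of $H_N$, $\mathrm{dist}(\mu_U,\mathcal K_0)\to0$ in probability. Along any sequence of trial fields with $F(\sigma)/\beta(\sigma)\to e$,*

$$\frac1\beta\int_0^\beta\mathrm{dist}(\gamma^\sigma(t),\mathcal K_0)\,dt\to0.$$

*Conversely, for each $\mu\in\mathcal K_0$ there is such a sequence with $\beta\to\infty$ and $\gamma^\sigma(t)\to\mu$ uniformly for $1\le t\le\beta$.*

The proof occupies the rest of this section.

### D. Lower Bounds

For a normalized real wave function $\psi$ on $U(N)^D$ put $I_N(\psi)=4N^{-2}\int|\nabla\psi|^2$. Its energy divided by $N^2$ is $\frac18I_N(\psi)+\mathbb EV$, where $\mathbb E$ refers to the density $\psi^2$.

**Lemma 1.** *Suppose that along a sequence $N\to\infty$ the distribution of $\mu_U$ under $\psi_N^2$ converges to a probability measure $m$ on $\mathcal K$. Then $\liminf I_N(\psi_N)\ge\int\Phi\,dm$.*

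*Proof.* For a smooth tuple $P$ of hermitian matrix functions, integration by parts and completion of the square give

$$I_N(\psi)\ge\mathbb E\Big[2\sum_{j,a}\mathrm{tr}(h_a\nabla_{ja}P_j)-\|P\|^2\Big].$$

Enumerate the self-adjoint tuples with complex rational coefficients as $p^1=0,p^2,\dots$, and put $\phi_i(\mu)=2\,\mathrm{div}_\mu\,p^i-\|p^i\|^2$. For fixed $r$ and $b$ take

$$P=\sum_{i\le r}f_i(\mu_U)\,p^i(U),\qquad f_i=\frac{e^{b\phi_i}}{\sum_{k\le r}e^{b\phi_k}}.$$

The $f_i$ are smooth functions of finitely many traces. Derivatives falling on them contribute $O(N^{-2})$, by the second identity in (1). Since $\|P\|^2\le\sum_if_i\|p^i\|^2$, it follows that

$$\liminf I_N(\psi_N)\ge\int\sum_{i\le r}f_i\phi_i\,dm.$$

Let $b\to\infty$, and then $r\to\infty$ by monotone convergence. ∎

Applied to the ground states, along subsequences on which their distributions converge, the lemma gives

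$$\liminf_{N\to\infty}e_N\ge e. \tag{11}$$

**Lemma 2.** *For every trial field of length $\beta$,*

$$F(\sigma)\ge\beta\limsup_{N\to\infty}e_N,\qquad F(\sigma)\ge\int_0^\beta\mathcal H(\gamma^\sigma(t))\,dt. \tag{12}$$

*Proof.* The first inequality follows from (4), (6) and $\langle1,e^{-\beta H_N}1\rangle\le e^{-\beta N^2e_N}$.

For the second, fix $N$ and let $\rho_t$ be the density of $U(t)$. It is positive and smooth on each closed time step. Indeed, near the start of a step the map $U\mapsto Ue^{irv(U)}$ is a diffeomorphism, and afterwards the heat kernel smooths. Put $\zeta_j=-\sum_ah_a\nabla_{ja}\ln\rho_t$, so that $\mathbb E\|\zeta\|^2=I_N(\sqrt{\rho_t})$. Itô's formula gives

$$\frac1{N^2}\frac d{dt}\int\rho_t\ln\rho_t=-\tfrac12\mathbb E\|\zeta\|^2-\mathbb E\langle v,\zeta\rangle\le-\tfrac14\mathbb E\|\zeta\|^2+\mathbb E\|v\|^2.$$

The integral $\int\rho_t\ln\rho_t$ is nonnegative and vanishes at $t=0$. Therefore

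$$F_N(\sigma)\ge\int_0^\beta\Big[\tfrac18I_N(\sqrt{\rho_t})+\mathbb EV\Big]dt.$$

Now apply Fatou's lemma and Lemma 1. ∎

### E. One Step of the Transformation

It remains to construct good trial fields. Consider first how a step changes the moments.

Let $\mathcal D_jw$ be the image of $\partial_jw$ under $a\otimes b\mapsto ba$. For matrices, $\nabla_{ja}\mathrm{tr}\,w=\mathrm{tr}(h_a\mathcal D_jw)$, and hence $\Delta\,\mathrm{tr}\,w=\mathrm{div}\,\mathcal Dw$. In every law, $\|\mathcal Dw\|\le|w|$ and $|\mathrm{div}\,\mathcal Dw|\le|w|^2$.

Put $Y_j=U_je^{itv_j}$ and let $\nu_r$ be the law of $G(r)Y$. The large-$N$ limit of the heat equation reads

$$\mu_{v,t}(w)=\tau(w(Y))+\tfrac12\int_0^t\mathrm{div}_{\nu_r}\mathcal Dw\,dr.$$

It follows that

$$|\mu_{v,t}(w)-\mu(w)|\le t\big(|w|\,\|v\|+\tfrac12|w|^2\big). \tag{13}$$

If $\Phi(\mu)<\infty$, the derivative of $\mu_{v,t}(w)$ at $t=0$ is $\langle v+\xi/2,\mathcal Dw\rangle$, by (8). Dominated convergence then gives

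$$\limsup_{t\downarrow0}\frac{\mathrm{dist}(\mu_{v,t},\mu)}t\le\|v+\xi/2\|. \tag{14}$$

So $v\approx-\xi/2$ keeps the law almost fixed, at a cost close to $\Phi(\mu)/8$ per unit time. To repeat the step one must control the Fisher information of the new law, and semicontinuity points the wrong way. The next lemma supplies this control.

**Lemma 3.** *Let $\mu\in\mathcal K$ and $\Phi(\mu)<\infty$. Then $\Phi(\mu_{0,t})\le\Phi(\mu)$ for all $t$. For every $\epsilon>0$ there is a tuple $v$ of self-adjoint polynomials with*

$$\|v+\xi/2\|<\epsilon,\qquad \ell(v):=\limsup_{t\downarrow0}\frac{\Phi(\mu_{v,t})-\Phi(\mu)}t<\epsilon. \tag{15}$$

*Proof.* Tensors are multiplied as the maps $h\mapsto ahb$ compose, that is, in $M\bar\otimes M^{\rm op}$. For a $D\times D$ matrix $Z$ of tensors put

$$\mathrm{Sp}\,Z=\sum_j(\tau\otimes\tau)(Z_{jj}),\qquad \|Z\|^2=\mathrm{Sp}\,Z^*Z.$$

For a tuple $q$ write $(\partial q)_{jk}=\partial_kq_j$. By Appendix A, $\partial$ is closable in $L^2$, and the domain of its closure contains the exponentials used below. The closure is also denoted by $\partial$.

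*The Jacobian of a step.* Fix $v$ and put $Y_j=U_je^{itv_j}$. Duhamel's formula gives $\partial_kY_j=(iY_j\otimes1)J_{jk}$, where

$$J_{jk}=\delta_{jk}\,e^{-itv_j}\otimes e^{itv_j}+\int_0^t\big(e^{-isv_j}\otimes e^{isv_j}\big)\,\partial_kv_j\,ds.$$

Thus $J=1+tA_t$, and as $t\downarrow0$ the matrix $A_t$ converges in operator norm to

$$A(v)_{jk}=\partial_kv_j+i\delta_{jk}(1\otimes v_j-v_j\otimes1). \tag{16}$$

The map $v\mapsto A(v)$ is continuous from the graph norm of $\partial$ to $L^2$, so it extends to the whole domain.

*A bound valid for every test polynomial.* Let $U'=G(t)Y$, and let $\mathsf E$ be the trace preserving conditional expectation onto $M$. For a tuple $p$ of self-adjoint polynomials put

$$q=\mathsf E\,p(U'),\qquad Z=(\mathsf E\otimes\mathsf E)\big[(\partial p)(U')\big].$$

Appendix A proves the chain rule and the variance inequality

$$\partial q=ZJ,\qquad \|p(U')\|^2\ge\|q\|^2+t\|Z\|^2. \tag{17}$$

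By (8), $\langle\xi,q\rangle=\mathrm{Sp}(ZJ)$. The divergence of $p$ in the new law is therefore

$$\mathrm{div}_{\mu_{v,t}}\,p=\mathrm{Sp}\,Z=\langle\xi,q\rangle-t\,\mathrm{Sp}(ZA_t).$$

In particular the last trace is real. Completing the square in $q$ gives

$$2\,\mathrm{div}_{\mu_{v,t}}\,p-\|p(U')\|^2\le\Phi(\mu)-\|q-\xi\|^2-t\big[\|Z\|^2+2\,\mathrm{Sp}(ZA_t)\big]. \tag{18}$$

Taking the supremum over $p$ yields $\Phi(\mu_{v,t})\le\Phi(\mu)+t\|A_t\|^2$. This proves the first assertion, and shows that $\ell(v)<\infty$.

*The limit of short steps.* Suppose $\ell(v)>-\infty$. Choose $t_n\downarrow0$ realizing the upper limit, and $p^n$ attaining $\Phi(\mu_{v,t_n})$ up to $o(t_n)$. By (18),

$$t_n^{-1}\|q_n-\xi\|^2+\|Z_n\|^2+2\,\mathrm{Sp}(Z_nA_{t_n})\le-\ell(v)+o(1).$$

Hence $Z_n$ is bounded in $L^2$ and $q_n\to\xi$. Moreover $\partial q_n-Z_n=t_nZ_nA_{t_n}\to0$. The graph of $\partial$ is weakly closed, so $\xi$ belongs to its domain and $Z_n\to\partial\xi$ weakly. Weak lower semicontinuity of the norm and the Cauchy–Schwarz inequality give

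$$\ell(v)\le-\|\partial\xi\|^2+2\,\|\partial\xi\|\,\|A(v)\|. \tag{19}$$

*The choice of $v$.* If $\xi$ is not in the domain of $\partial$, then $\ell(v)=-\infty$ for every $v$. Any polynomial tuple close to $-\xi/2$ in $L^2$ then satisfies (15).

Otherwise, take self-adjoint polynomials $v\to-\xi/2$ in the graph norm. The right hand side of (19) tends to

$$\|\partial\xi\|\,\big(\|A(\xi)\|-\|\partial\xi\|\big).$$

This proves (15) when $\|A(\xi)\|\le\|\partial\xi\|$. By Appendix B, replacing every $U_j$ by $U_j^*$ leaves the assertion (15) unchanged and interchanges these two norms. This covers the remaining case. ∎

### F. General Variational Solution

**Lemma 4.** *Let $\mu\in\mathcal K$, $\Phi(\mu)<\infty$ and $\beta,\epsilon>0$. There is a trial field $\sigma$ of length $\beta$ with*

$$\sup_{t\le\beta}\mathrm{dist}(\mu^\sigma(t),\mu)\le\epsilon,\qquad C(\mu,\sigma)\le\tfrac18\beta\,\Phi(\mu)+\epsilon. \tag{20}$$

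*Proof.* Fix $\eta>0$ and put $k=\frac18(\Phi(\mu)+\eta\beta)+\eta$. Call $(s,\nu)\in[0,\beta]\times\mathcal K$ *accessible* if $\Phi(\nu)\le\Phi(\mu)+\eta s$ and there are trial fields $\sigma_n$, of lengths $s_n\to s$, such that

$$\mu^{\sigma_n}(s_n)\to\nu,\qquad \limsup_n\,\sup_{t\le s_n}\mathrm{dist}(\mu^{\sigma_n}(t),\mu)\le\eta s,\qquad \limsup_nC(\mu,\sigma_n)\le ks.$$

These conditions imply $\mathrm{dist}(\nu,\mu)\le\eta s$. The empty trial field shows that $(0,\mu)$ is accessible. The accessible pairs form a closed set, by a diagonal argument and the lower semicontinuity of $\Phi$. By compactness there is an accessible pair $(s,\nu)$ with $s$ maximal.

Suppose $s<\beta$. Lemma 3 and (14), applied at $\nu$, give a tuple $v$ and a time $0<t\le\beta-s$ such that

$$\tfrac12\|v\|^2\le\tfrac18\Phi(\nu)+\eta\le k,\qquad \Phi(\nu_{v,t})\le\Phi(\nu)+\eta t,$$

$$\mathrm{dist}(\nu_{v,r},\nu)\le\eta r\quad\text{for }0\le r\le t.$$

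Append this one fixed step to every $\sigma_n$. Its path and its cost depend continuously on its initial law. Hence $(s+t,\nu_{v,t})$ is accessible, which contradicts maximality.

Thus $s=\beta$. The length of $\sigma_n$ can be made exactly $\beta$ by cutting it, or by appending a step with $v=0$. Neither increases the cost, and by (13) the added step moves the law by $o(1)$. Take $\eta$ small and then $n$ large. ∎

A trial field must start from free Haar unitaries, so it remains to reach the desired law. The cost of doing so has to be independent of the accuracy required.

Fix $\mu\in\mathcal K_0$ and $0<s\le\beta$. Since $D\ge2$, free Haar unitaries $U_1,\dots,U_D$ generate a factor of type II$_1$. It contains a unital copy of every full matrix algebra, and so it contains unitary tuples $Y$ with law arbitrarily close to $\mu$. Write $U_j^*Y_j=e^{ia_j}$, with $a_j$ self-adjoint and of operator norm at most $\pi$.

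Approximate the $a_j$ in $L^2$ by self-adjoint polynomials $a_j'$, and recall that $\|e^{ia}-e^{ia'}\|\le\|a-a'\|$. The single step $(s,a'/s)$ then carries $\gamma$ arbitrarily close to $\mu_{0,s}$, at a cost of at most $\pi^2D/(2s)+o(1)$.

By Lemma 3, $\Phi(\mu_{0,s})\le\Phi(\mu)$. First choose the trial field of Lemma 4 for the law $\mu_{0,s}$ and the length $\beta-s$. Then put in front of it the step just described, with sufficient accuracy. Continuity in the initial law gives

$$F_\beta\le\frac{\pi^2D}{2s}+s\max V+(\beta-s)\big[e+V(\mu_{0,s})-V(\mu)\big]. \tag{21}$$

*Proof of the Theorem.* Take $s=\beta^{-1/2}$ with $\beta\ge1$. By (13), $\mu_{0,s}\to\mu$ as $\beta\to\infty$. Combining (11), (12) and (21),

$$e\le\liminf_Ne_N\le\limsup_Ne_N\le\inf_\sigma\frac{F(\sigma)}{\beta(\sigma)}\le\liminf_{\beta\to\infty}\frac{F_\beta}\beta\le\limsup_{\beta\to\infty}\frac{F_\beta}\beta\le e.$$

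This is (a).

In case (b), (13) gives $|V(\mu_{0,s})-V(\mu)|\le\Lambda s/2$. Also $\max V-e\le\max V-\min V\le2\Lambda$. Hence (21) implies

$$\frac{F_\beta}\beta-e\le\frac{\pi^2D}{2s\beta}+\frac{2\Lambda s}\beta+\frac{\Lambda s}2,$$

which gives (10).

For (c), let $m$ be a limit point of the distribution of $\mu_U$ in the ground state. Lemma 1 and (a) give $\int\mathcal H\,dm\le e$, so $m$ is supported on $\mathcal K_0$. Outside any open neighbourhood of $\mathcal K_0$ the function $\mathcal H-e$ has a positive lower bound. The assertion about time averages therefore follows from the second inequality in (12). The trial fields constructed for (21) prove the converse. ∎

## III. Examples

### A. Wilson Loops

Let $W$ be a continuous real function on $\mathcal K$, for instance the real part of a Wilson loop. Let $e(\lambda)$ be the planar energy for the potential $V+\lambda W$. It is concave in $\lambda$, and

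$$e(\lambda)\le e(0)+\lambda W(\mu)\quad\text{for all }\mu\in\mathcal K_0.$$

If $e(\lambda)$ is differentiable at $0$, then $W=e'(0)$ throughout $\mathcal K_0$. By part (c), $W(\mu_U)$ converges to this number in probability in the true vacuum. Its time average along any minimizing sequence of trial fields has the same limit. For the family $V+\lambda W$ this conclusion holds at all but countably many $\lambda$.

All loops can be treated at once after an arbitrarily small generic perturbation. Let $W_1,W_2,\dots$ be the real and imaginary parts of the loops of interest. Add $\sum_n\lambda_nW_n$ to $V$, with the $\lambda_n$ independent and uniform on $[-2^{-n}\delta,2^{-n}\delta]$. By Fubini's theorem, the energy is almost surely differentiable in every $\lambda_n$. Then all these loops converge and factorize, and the variational method gives all their values.

### B. Lattice Gauge Theory in Infinite Volume

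Take the periodic lattice $(\mathbb Z/n\mathbb Z)^d$, $d\ge2$, with one matrix on each of its $D=dn^d$ links, and

$$V=\kappa\sum_P(1-\mathrm{Re}\,\mathrm{tr}\,U_P),\qquad\kappa>0, \tag{22}$$

where the sum is over plaquettes. Up to a constant factor, (2) is then the Kogut–Susskind Hamiltonian. The coefficient $\kappa$ is proportional to the inverse square of the 't Hooft coupling. The ground state is unique and positive, so it obeys Gauss's law automatically. For $n=1$ and $d=2$ one obtains the compact counterpart of the two-matrix commutator model of Ref. [8].

Let $\varepsilon_{N,n}=e_N/n^d$. Compare the lattice of side $nm$ with $m^d$ disjoint periodic lattices of side $n$. They have the same links. In each block at most $d(d-1)n^{d-1}$ plaquette terms differ, each by at most $2\kappa$. Hence

$$|\varepsilon_{N,nm}-\varepsilon_{N,n}|\le\frac{2d(d-1)\kappa}n.$$

So $\varepsilon_{N,n}$ is Cauchy in $n$, uniformly in $N$. By the Theorem, the limits $N\to\infty$ and $n\to\infty$ exist and commute. Call the result $\varepsilon(\kappa)$.

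Now take a trial field for the lattice of side $n$ and use it separately in each block of the large lattice. The same comparison applies to its potential energy. In (10) one has $\Lambda\le8d(d-1)\kappa n^d$. The infimum $\varepsilon_{\rm var}(n,\beta)$ of the energy per site over these block trial fields, in infinite volume, therefore obeys

$$0\le\varepsilon_{\rm var}(n,\beta)-\varepsilon(\kappa)\le\frac{4d(d-1)\kappa}n+\frac{\pi^2d+40d(d-1)\kappa}{2\sqrt\beta},\qquad\beta\ge1. \tag{23}$$

Thus, at every coupling, the planar vacuum energy density is obtained to any accuracy from a change of variables of finite spatial range. The change of variables depends neither on $N$ nor on the volume.

### C. Freeness in the Original Variables

Let $n\ge2$ in (22), and let $n_P$ be the number of plaquettes. Suppose the links are mutually free in the law $\mu$, and put $u_j=\mu(U_j)$. The test polynomials $p_j=\mathrm{Im}(\bar u_jU_j)$ in (7) give $\Phi(\mu)\ge\sum_j|u_j|^2$. Freeness gives

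$$|\mu(U_P)|=\prod_{j\in P}|u_j|\le\tfrac14\sum_{j\in P}|u_j|^2.$$

Each link lies in $2(d-1)$ plaquettes, so

$$\mathcal H(\mu)\ge\kappa n_P\quad\text{for }\kappa\le\frac1{4(d-1)}.$$

By (12), in this range no trial field whose equal-time links are mutually free improves on the constant wave function.

On the other hand, consider the density proportional to $\exp(cN^2\,\mathrm{Re}\,\mathrm{tr}\,U_P)$ for a single plaquette, with $0<c\le1$. Its kinetic energy, divided by $N^2$, is at most $c^2/2$. By Ref. [18], $\mathbb E\,\mathrm{Re}\,\mathrm{tr}\,U_P\to c/2$. The choice $c=\kappa/2$ gives

$$e\le\kappa n_P-\kappa^2/8.$$

So freeness of the original links fails to give the vacuum energy even at arbitrarily strong coupling. The transformations (3) recover the whole difference.

## IV. Summary

For the ground state of a unitary matrix Hamiltonian of the form (2), with at least two matrices, free variables and $N$-independent nonlinear changes of variables form a complete variational family. They give the exact planar energy and approximate every limiting equal-time vacuum law. The reason is that any law in $\mathcal K$ with finite free Fisher information can be held almost stationary by polynomial drifts, at a cost arbitrarily close to $\Phi/8$ per unit time.

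Several questions are not settled here. Lemma 4 rests on compactness, so (10) and (23) do not bound the number of steps or the degrees of the polynomials. The trial fields use fresh free variables at each time slice; whether an invertible transformation of just $D$ of them suffices, as in the coherent state method of Ref. [4], is not addressed. Nothing is claimed about hermitian models, classical matrix integrals, finite temperature or the spatial continuum limit.

## Appendix A: The Chain Rule and the Variance Inequality

*Closability.* The series $\sum_wc_ww$ with $\sum_w|c_w|(1+|w|)<\infty$ form a Banach $*$-algebra $\mathcal S$, which contains the exponentials of polynomials. The derivations $\partial_j$ and the identity (8) extend to $\mathcal S$ by continuity. For $p\in\mathcal S$ and polynomials $a,b$, the Leibniz rule and (8) give

$$(\tau\otimes\tau)(a\cdot\partial_jp\cdot b)=\tau(\xi_j\,apb)-(\tau\otimes\tau)(\partial_ja\cdot pb)-(\tau\otimes\tau)(ap\cdot\partial_jb).$$

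The right hand side is continuous in the $L^2$ norm of $p(U)$. The left hand side is the scalar product of $\partial_jp$ with an element of a total subset of $L^2(M)\otimes L^2(M)$. Hence $\partial_j$ is well defined on the operators $p(U)$, and is closable.

The tensor $\partial_j(p^*)$ is obtained from $\partial_jp$ by the isometry $a\otimes b\mapsto b^*\otimes a^*$. So self-adjoint elements of the domain are limits of self-adjoint polynomials in the graph norm.

*The chain rule.* Extend $\partial_k$ to products of elements of $\mathcal S$ and the $G_j(t)^{\pm1}$ by $\partial_kG_j(t)=0$. The formula for $\partial_kY_j$ gives

$$\partial_k[p_j(U')]=\sum_l(\partial_lp_j)(U')\,J_{lk}.$$

The entries of $J$ lie in $M\bar\otimes M^{\rm op}$. The first relation in (17) therefore follows once it is shown that $\partial_k\mathsf E=(\mathsf E\otimes\mathsf E)\partial_k$.

Let $x=a_0g_1a_1\cdots g_na_n$, with $a_i\in\mathcal S$ and $g_i$ words in $G(t)$. The formula for mixed moments of free variables, Ref. [19], gives

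$$\mathsf Ex=\sum_{\pi\in NC(n)}\kappa_\pi(g_1,\dots,g_n)\,c_\pi\prod_{i\ {\rm outer}}a_i.$$

Here $\pi$ runs over noncrossing partitions and $\kappa_\pi$ is the product of free cumulants. An index $i$ is *outer* if no block of $\pi$ meets both $\{1,\dots,i\}$ and $\{i+1,\dots,n\}$. The scalar $c_\pi$ is the product of the traces of the other $a_i$, grouped according to the regions enclosed by $\pi$.

A partition for which $i$ is outer is precisely a pair of partitions of the left and right parts, and its weight factorizes. Differentiating the ordered product thus gives

$$\partial_k\mathsf Ex=\sum_i\mathsf E(a_0\cdots g_i)\cdot\partial_ka_i\cdot\mathsf E(g_{i+1}\cdots a_n)=(\mathsf E\otimes\mathsf E)\partial_kx.$$

*The variance inequality.* At finite $N$ let $P_tf(Y)=\mathbb Ef(G(t)Y)$. The derivatives $\nabla_{ka}$ act on the right and commute with $P_t$. By Jensen's inequality,

$$P_t|f|^2-|P_tf|^2=\int_0^tP_s|\nabla P_{t-s}f|^2\,ds\ge t\,|P_t\nabla f|^2.$$

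This is the usual reverse Poincaré inequality, Ref. [20]. Apply it to the entries of $p$ and use (1). The result is

$$\mathbb E\|p(GY)\|^2\ge\|\mathbb E\,p(GY)\|^2+t\,\|\mathbb E\,(\partial p)(GY)\|^2,\qquad G=G(t),$$

where the last norm is taken with $\mathrm{tr}\otimes\mathrm{tr}$.

Take $Y_j=U_je^{itv_j(U)}$ for deterministic matrices with $\mu_U\to\mu$. Write each squared expectation on the right as the expectation of a scalar product, using an independent copy $G'$ of $G$. Asymptotic freeness allows passage to the limit. There the algebras generated by $(M,G)$ and by $(M,G')$ satisfy

$$\tau(x^*x')=\tau\big((\mathsf Ex)^*\,\mathsf Ex'\big).$$

The two squared norms therefore tend to $\|q\|^2$ and $\|Z\|^2$. This is the second relation in (17).

## Appendix B: Inversion of the Matrices

Let $\check U_j=U_j^*$, and mark by a check all objects defined with these generators. On the generators, and hence in general,

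$$\check\partial_jp=-\partial_jp\;(U_j^*\otimes U_j).$$

So $\check\partial$ and $\partial$ have the same domain, and $\|\check\partial q\|=\|\partial q\|$. The Leibniz rule and traciality give

$$(\tau\otimes\tau)(\check\partial_jp)=-(\tau\otimes\tau)\big(\partial_j(U_j^*pU_j)\big)=-\tau(U_j\xi_jU_j^*\,p).$$

Consequently $\check\xi_j=-U_j\xi_jU_j^*$, and $\Phi$ is invariant under inversion.

From (16) one obtains

$$\partial_k(U_jv_jU_j^*)=(U_j\otimes U_j^*)\,A(v)_{jk},$$

and this extends to the domain of $\partial$ by continuity. If $\xi$ is in that domain, then so is $\check\xi$, and $\|\check\partial\check\xi\|=\|A(\xi)\|$. Exchanging the roles of $U$ and $\check U$ gives $\|\check A(\check\xi)\|=\|\partial\xi\|$.

Finally, associate with $v$ the polynomials $\check v_j=-U_jv_jU_j^*$. Then

$$\|\check v+\check\xi/2\|=\|v+\xi/2\|,\qquad \check U_je^{it\check v_j}=Y_j^*.$$

The step $(t,\check v)$ produces the tuple $(G_jY_j^*)_j$, whose inverses are

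$$Y_jG_j^*=(Y_jG_j^*Y_j^*)\,Y_j.$$

At finite $N$, the joint distribution of the $G_j$ is unchanged if each is inverted and conjugated by its own fixed unitary. By asymptotic freeness, $(Y_jG_j^*)_j$ therefore has the law $\mu_{v,t}$. It follows that $\Phi(\check\mu_{\check v,t})=\Phi(\mu_{v,t})$. Thus (15) holds for $(\mu,v)$ if and only if it holds for $(\check\mu,\check v)$.

## References

[1] G. 't Hooft, Nucl. Phys. B72 (1974) 461; E. Witten, in *Recent Developments in Gauge Theories* (Plenum, 1980).

[2] E. Brézin, C. Itzykson, G. Parisi and J.-B. Zuber, Commun. Math. Phys. 59 (1978) 35.

[3] A. Jevicki and B. Sakita, Nucl. Phys. B165 (1980) 511.

[4] L. G. Yaffe, Rev. Mod. Phys. 54 (1982) 407.

[5] A. Agarwal, L. Akant, G. S. Krishnaswami and S. G. Rajeev, hep-th/0207200.

[6] D. Voiculescu, Invent. Math. 132 (1998) 189; Adv. Math. 146 (1999) 101.

[7] X. Liu, arXiv:2610.38716; A. Frenkel, arXiv:2611.21606.

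[8] M. Engelhardt and S. Levit, *Variational master field for large-N interacting matrix models – free random variables on trial*, hep-th/9609216.

[9] L. Akant, G. S. Krishnaswami and S. G. Rajeev, hep-th/0111263.

[10] A. Guionnet and D. Shlyakhtenko, Invent. Math. 197 (2014) 613; Y. Dabrowski, A. Guionnet and D. Shlyakhtenko, *Free transport for convex potentials*, arXiv:1701.00132; D. Jekel, E. A. Nikitopoulos and F. Parraud, arXiv:2604.03213.

[11] A. Guionnet and J. Novak, arXiv:1401.2703; S. Chatterjee, Commun. Math. Phys. 366 (2019) 203.

[12] P. Biane, M. Capitaine and A. Guionnet, Invent. Math. 152 (2003) 433.

[13] W. Gangbo, D. Jekel, K. Nam and A. Z. Palmer, *Large n limit of matrix control problems and non-commutative controls*, preprint (2025).

[14] J. Kogut and L. Susskind, Phys. Rev. D11 (1975) 395.

[15] Y. Dabrowski, *A non-commutative path space approach to stationary free stochastic differential equations*, arXiv:1006.4351; *Time reversal of free diffusions I*, arXiv:1402.4774.

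[16] J.-P. Aubin, *Viability Theory* (Birkhäuser, 1991).

[17] D. Voiculescu, Invent. Math. 104 (1991) 201; P. Biane, Fields Inst. Commun. 12 (1997) 1; F. Hiai and D. Petz, *The Semicircle Law, Free Random Variables and Entropy* (AMS, 2000), Section 4.3.

[18] D. J. Gross and E. Witten, Phys. Rev. D21 (1980) 446.

[19] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006), Lecture 14.

[20] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014), Section 4.7.
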